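# A Short Proof of the Laplace Variance Bound for Unbiased Estimation in Differentially Private Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $N$ agents with linear dynamics share a randomized version of their average state, privacy limits how well their average profile (initial state and control inputs) can be estimated. Wang, Mitra and Dullerud showed that, under $\varepsilon$-differential privacy in the $\ell_1$ metric, each component of the minimum-variance unbiased estimator has worst-case variance at least $2/(N\varepsilon)^2$. We give a two-step proof that needs no densities, symmetrization or duality. As in the original theorem, the profiles range over the whole Euclidean space. The proof yields the bound for every unbiased estimator and at every profile, not only the worst one. When the input matrix is invertible, a Laplace mechanism attains the bound.

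**Keywords:** differential privacy, unbiased estimation, variance lower bounds, multi-agent systems, Laplace mechanism

## 1. INTRODUCTION

Vehicles on a road network, or generators on a power grid, can be controlled better if they know the state of their common environment. That state is produced by the agents themselves, so publishing it reveals something about each of them. Differential privacy (Dwork et al., 2006) limits the disclosure by randomizing what is published, at some cost in accuracy.

Wang et al. (2017) quantified this cost for linear multi-agent systems, using the metric form of differential privacy (Chatzikokolakis et al., 2013). Their main result, Theorem 7, bounds the worst-case variance of each component of the minimum-variance unbiased estimator (MVUE) of the average profile from below by $2/(N\varepsilon)^2$, and states that Laplace noise attains the bound. The difficulty lies in the constant 2, since the Cramér–Rao inequality gives only 1. Their proof applies two reflection arguments to reduce a general mechanism to symmetric additive noise, and then optimizes the noise density. This reduction is delicate: reflecting half of a density produces a probability density only if the center is a median.

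In this article, we avoid the reduction. Let $Z$ be an unbiased estimator of a real parameter in an $\varepsilon$-private model, and consider its expected overshoot of a level $s\ge0$. When the parameter equals $s$, this overshoot is at least $1/(2\varepsilon)$, because the mean of $Z$ must move at unit speed. When the parameter equals $0$, privacy keeps it above $e^{-\varepsilon s}/(2\varepsilon)$. Integrating over $s$, on both sides of $0$, gives $\operatorname{Var}_0(Z)\ge2/\varepsilon^2$. The multi-agent bound follows by varying a single entry of one agent's profile. We recover the full theorem, with the worst case replaced by every profile. The attaining noise as originally printed needs two small corrections, explained in Remark 4.

Several other works establish the optimality of Laplace noise. Koufogiannis et al. (2015) obtain the mean-squared error $2/\varepsilon^2$ by infinite-dimensional linear programming duality. Awan and Ramasethu (2023, Theorem 16) show that log-concave canonical noise, which includes Laplace noise, is stochastically smallest for its privacy guarantees. Both results assume additive, input-independent noise, so they do not cover the mechanisms that the reflections are meant to handle. Fernandes et al. (2021) allow general mechanisms on $[0,1]$ and minimize a prior-averaged loss, by discretizing and invoking the theorem of Ghosh et al. (2012). Closest in spirit is the work of Asi and Duchi (2020), who prove pointwise lower bounds for unbiased mechanisms under ordinary differential privacy, without seeking exact constants.

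The ingredients of our proof are classical. The first step is a first-moment version of the finite-difference argument of Hammersley (1950) and Chapman and Robbins (1951); see Barankin (1949) for general moments. The second compares distant inputs, as in Hardt and Talwar (2010) and Asi and Duchi (2020). It then integrates over the distance, as in the Ziv–Zakai method (Chazan et al., 1975), using the standard stop-loss formula for a second moment. Our contribution is to apply both steps to the expected overshoot, for which neither loses anything in the Laplace case. We are not aware of an earlier statement of the resulting sharp pointwise bound.

Section 2 fixes notation. Section 3 treats parametric models, and Section 4 derives the multi-agent theorem. Section 5 concludes. The results of Section 3 are proved in the appendices.

## 2. PRELIMINARIES

Throughout, $\varepsilon>0$ and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the $\ell_1$ norm of a vector and for the induced norm of a matrix. The latter is the largest absolute column sum, so it is at least every diagonal entry. For $u\in\mathbb R$, put $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Computing the area of a triangle gives

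$$u^2=2\int_0^\infty\big[(u-s)_++(u+s)_-\big]\,ds. \tag{1}$$

We write $w\sim\mathrm{Lap}(\lambda,n)$ if $w\in\mathbb R^n$ has density $p(z)=(2\lambda)^{-n}e^{-\|z\|/\lambda}$. Such a vector has mean zero and covariance $2\lambda^2I$. By the triangle inequality,

$$p(z-\theta)\le e^{\|\theta-\theta'\|/\lambda}\,p(z-\theta')\qquad\text{for all } z,\theta,\theta'\in\mathbb R^n. \tag{2}$$

An *estimator* is a measurable function of the observation. It is *unbiased* if it is integrable and has the correct mean at every parameter value; its variance may be infinite. An *MVUE* is an unbiased estimator each of whose components has the least variance among unbiased estimators, at every parameter value.

## 3. PRIVACY AND UNBIASED ESTIMATION IN PARAMETRIC MODELS

Let the observation $X$ take values in an arbitrary measurable space, with law $\mathbb P_\theta$ depending on a parameter $\theta$ that ranges over all of $\mathbb R^n$. No regularity is assumed.

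### 3.1 Differential Privacy in Terms of Expectations

**Definition 1.** The model is *$\varepsilon$-differentially private* if, for all $\theta,\theta'\in\mathbb R^n$ and all measurable sets $O$,

$$\mathbb P_\theta[X\in O]\le e^{\varepsilon\|\theta-\theta'\|}\,\mathbb P_{\theta'}[X\in O].$$

For a measurable function $h\ge0$, take $O=\{h>r\}$ and integrate over $r>0$. Using the definition in both directions, we get

$$e^{-\varepsilon\|\theta-\theta'\|}\,\mathbb E_{\theta'}h(X)\le\mathbb E_\theta h(X)\le e^{\varepsilon\|\theta-\theta'\|}\,\mathbb E_{\theta'}h(X). \tag{3}$$

This is the only consequence of privacy that the lower bounds use.

### 3.2 Variance Bound for Unbiased Estimators

We begin with a scalar parameter.

**Proposition 1.** *Let $n=1$, let the model be $\varepsilon$-differentially private, and let $\hat\theta$ be an unbiased estimator of $\theta$. Then*

$$\operatorname{Var}_\theta(\hat\theta)\ge\frac{2}{\varepsilon^2}\qquad\text{for every }\theta\in\mathbb R.$$

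*Equality holds at a given $\theta$ if and only if $\hat\theta-\theta\sim\mathrm{Lap}(1/\varepsilon,1)$ under $\mathbb P_\theta$.*

The proof is in Appendix A. The proposition contains Proposition 2 of Wang et al. (2017), which bounds the maximum over $\theta$ and gives a sufficient condition for equality. The next result, proved in Appendix B, covers their Proposition 3 and Theorem 4.

**Theorem 2.** *In an $\varepsilon$-differentially private model, every unbiased estimator $\hat\theta=g(X)$ of $\theta\in\mathbb R^n$ satisfies*

$$\operatorname{Var}_\theta(\hat\theta_k)\ge\frac{2}{\varepsilon^2}\qquad\text{for all }\theta\in\mathbb R^n,\ k\in[n].$$

*Moreover, if $g$ is a $C^1$ diffeomorphism of $\mathbb R^n$ with Jacobian determinant $J_g$, then the model with density*

$$f(x;\theta)=\Big(\frac\varepsilon2\Big)^n|J_g(x)|\,e^{-\varepsilon\|g(x)-\theta\|} \tag{4}$$

*is $\varepsilon$-differentially private, and $g(X)$ is an MVUE attaining equality for all $\theta$ and $k$.*

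## 4. PRIVACY AND UNBIASED ESTIMATION IN MULTI-AGENT SYSTEMS

We use the system of Wang et al. (2017). Agent $i\in[N]$ has state $y_i(t)\in\mathbb R^n$ and input $\theta_i(t)\in\mathbb R^n$. For fixed matrices $a,b,c\in\mathbb R^{n\times n}$,

$$y_i(t+1)=ay_i(t)+b\theta_i(t)+cx(t),\qquad x(t)=\frac1N\sum_{i=1}^Ny_i(t). \tag{5}$$

Fix a horizon $T\ge1$ and put $d=n(T+1)$. The *profile* of agent $i$ is

$$D_i=\big(y_i(0),\theta_i(0),\dots,\theta_i(T-1)\big)\in\mathbb R^d,$$

and $D=(D_1,\dots,D_N)$ ranges over all of $\mathbb R^{Nd}$. A *mechanism* publishes $X=(X(0),\dots,X(T))$, where $X(t)=x(t)+\nu(t)$. The law of the noise $\nu$ may depend on $D$ in any way. We write $\mathbb P_D$ for the law of $X$.

### 4.1 Differential Privacy of the Profiles

Call $D$ and $D'$ *adjacent* if they differ in the profile of at most one agent.

**Definition 2.** The mechanism is *$\varepsilon$-differentially private* if, for all adjacent $D,D'$ and all measurable sets $O$,

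$$\mathbb P_D[X\in O]\le e^{\varepsilon\|D-D'\|}\,\mathbb P_{D'}[X\in O].$$

### 4.2 Variance Bound for the Average Profile

The quantity to be estimated is the average profile

$$\bar D=\frac1N\sum_{i=1}^ND_i=\big(x(0),\bar\theta(0),\dots,\bar\theta(T-1)\big),$$

where $\bar\theta(t)$ is the average input. We derive the lower bound and its attainment, and then collect them in Theorem 3.

*Lower bound.* Let the mechanism be $\varepsilon$-differentially private, and let $\hat D$ be an unbiased estimator of $\bar D$. Fix $D$ and $k\in[d]$. For $s\in\mathbb R$, form $D^s$ by adding $N(s-\bar D_k)$ to the $k$th entry of $D_1$. The $k$th entry of the average of $D^s$ is then $s$. Any two profiles $D^s,D^{s'}$ are adjacent, and $\|D^s-D^{s'}\|=N|s-s'|$.

Hence $(\mathbb P_{D^s})_{s\in\mathbb R}$ is an $N\varepsilon$-differentially private scalar model in which $\hat D_k$ is unbiased for $s$. Since $D^s=D$ at $s=\bar D_k$, Proposition 1 gives $\operatorname{Var}_D(\hat D_k)\ge2/(N\varepsilon)^2$.

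*Attainment.* Suppose that $b$ is invertible. Take independent vectors $w(0),\dots,w(T)\sim\mathrm{Lap}(1/(N\varepsilon),n)$, and set

$$\nu(0)=w(0),\qquad \nu(t+1)=(a+c)\nu(t)+b\,w(t+1),\quad 0\le t<T. \tag{6}$$

Define a linear map $L$ on sequences $z=(z(0),\dots,z(T))$ by

$$(Lz)(0)=z(0),\qquad (Lz)(t+1)=b^{-1}\big[z(t+1)-(a+c)z(t)\big].$$

It is block triangular with invertible diagonal blocks, so it is invertible. Averaging (5) over the agents gives $x(t+1)=(a+c)x(t)+b\bar\theta(t)$, that is, $Lx=\bar D$. By (6), $L\nu=w$. Therefore

$$LX=\bar D+w,\qquad w\sim\mathrm{Lap}\big(1/(N\varepsilon),d\big).$$

By (2), the densities of $LX$ under $D$ and $D'$ have ratio at most

$$e^{N\varepsilon\|\bar D-\bar D'\|}\le e^{\varepsilon\|D-D'\|}.$$

Since $X$ is a function of $LX$, the mechanism is $\varepsilon$-differentially private. The estimator $LX$ is unbiased with covariance $2(N\varepsilon)^{-2}I$, so the lower bound shows that it is an MVUE. We have proved the following.

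**Theorem 3.** *Consider the system (5), with $D$ ranging over $\mathbb R^{Nd}$.*

*(i) For every $\varepsilon$-differentially private mechanism and every unbiased estimator $\hat D$ of $\bar D$,*

$$\operatorname{Var}_D(\hat D_k)\ge\frac{2}{N^2\varepsilon^2}\qquad\text{for all }D\in\mathbb R^{Nd},\ k\in[d].$$

*In particular, $\|\operatorname{Cov}_D(\hat D)\|\ge2/(N^2\varepsilon^2)$ whenever the covariance exists.*

*(ii) If $b$ is invertible, the mechanism (6) is $\varepsilon$-differentially private, and $\hat D=LX$ is an MVUE that attains both bounds for all $D$ and $k$.*

Applying (i) to an MVUE and maximizing over $D$ gives the inequality in Theorem 7 of Wang et al. (2017). Part (ii) is its attainment statement.

**Remark 4.** In that paper the attaining noise is printed with scale $1/\varepsilon$, and with $w(t)$ in place of $w(t+1)$ in (6). Both must be changed.

With the printed index, the first two blocks of $LX$ carry the same error $w(0)$. Their difference discloses $x(0)-\bar\theta(0)$ exactly, which violates privacy.

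With the corrected index but scale $1/\varepsilon$, the mechanism is $(\varepsilon/N)$-differentially private. By (i), every unbiased estimator then has component variances at least $2/\varepsilon^2$, which exceeds the bound when $N>1$.

## 5. CONCLUSION

For a parameter ranging over the real line, privacy and unbiasedness force the expected overshoot of an estimator to be at least that of Laplace noise at every level. Integrating this comparison gives the sharp variance bound $2/\varepsilon^2$ at every parameter value. Varying one entry of one agent's profile turns it into the bound $2/(N\varepsilon)^2$ for the average profile, which Laplace noise attains when the input matrix is invertible.

## Appendix A. PROOF OF PROPOSITION 1

Write $Z=\hat\theta$. Translating the parameter and the estimator by the same constant preserves the hypotheses, so it suffices to treat $\theta=0$.

*Step 1: overshoot at the true value.* Fix $s\in\mathbb R$. Since $\mathbb E_s(Z-s)=0$, the expectations $\mathbb E_s(Z-s)_+$ and $\mathbb E_s(Z-s)_-$ have a common finite value $m(s)$. For $\delta>0$, unbiasedness at $s+\delta$ and (3) give

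$$\delta=\mathbb E_{s+\delta}(Z-s)_+-\mathbb E_{s+\delta}(Z-s)_-\le\big(e^{\varepsilon\delta}-e^{-\varepsilon\delta}\big)\,m(s).$$

Dividing by $\delta$ and letting $\delta\downarrow0$ yields $m(s)\ge1/(2\varepsilon)$.

*Step 2: integration over the level.* For $s\ge0$, apply (3) to compare the parameter $0$ with the parameters $s$ and $-s$:

$$\begin{aligned}
\mathbb E_0(Z-s)_+&\ge e^{-\varepsilon s}m(s)\ge\frac{e^{-\varepsilon s}}{2\varepsilon},\\
\mathbb E_0(Z+s)_-&\ge e^{-\varepsilon s}m(-s)\ge\frac{e^{-\varepsilon s}}{2\varepsilon}.
\end{aligned} \tag{A.1}$$

By (1) and Tonelli's theorem,

$$\operatorname{Var}_0(Z)=2\int_0^\infty\big[\mathbb E_0(Z-s)_++\mathbb E_0(Z+s)_-\big]\,ds\ge\frac2\varepsilon\int_0^\infty e^{-\varepsilon s}\,ds=\frac2{\varepsilon^2}.$$

This proves the bound.

*The equality case* (not needed for Theorems 2 and 3). The left sides of (A.1) are 1-Lipschitz in $s$. So if $\operatorname{Var}_0(Z)=2/\varepsilon^2$, both equal $e^{-\varepsilon s}/(2\varepsilon)$ for every $s\ge0$. Their right derivatives in $s$ are $-\mathbb P_0[Z>s]$ and $-\mathbb P_0[Z<-s]$. Hence

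$$\mathbb P_0[Z>s]=\mathbb P_0[Z<-s]=\tfrac12e^{-\varepsilon s}\qquad\text{for all }s\ge0,$$

which says that $Z\sim\mathrm{Lap}(1/\varepsilon,1)$. Conversely, this law has variance $2/\varepsilon^2$. ∎

## Appendix B. PROOF OF THEOREM 2

Fix all coordinates of $\theta$ except the $k$th. The resulting scalar model is $\varepsilon$-differentially private, and $\hat\theta_k$ is unbiased for its parameter. Proposition 1 gives the bound.

The density (4) is that of $X=g^{-1}(\theta+w)$ with $w\sim\mathrm{Lap}(1/\varepsilon,n)$. This model is $\varepsilon$-differentially private by (2). The estimator $g(X)=\theta+w$ is unbiased with covariance $2\varepsilon^{-2}I$, so it meets the bound and is therefore an MVUE. ∎
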